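\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Decentralized Federated Learning:\\ A One-Step Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized federated learning (DFL), the nodes of a network alternate $\tau_1$ steps of local stochastic gradient descent (SGD) with $\tau_2$ steps of gossip averaging. The main theorem of Liu, Chen and Zhang bounds the mean squared gradient norm of DFL for smooth non-convex objectives. Its proof expands the consensus error over the whole history of the run. In this paper, we replace that expansion by a one-step inequality for an explicit potential function. We also show that the theorem needs one correction: it counts communication steps as descent steps, and it is false as printed whenever $\tau_2>\tau_1$. For the average over local updates, we prove it with the original constants on the entire original range of learning rates. For the average over all steps, we prove it with the transient term multiplied by $(\tau_1+\tau_2)/\tau_1$, which is within a factor of two of the best possible multiplier. The asymptotic bound holds exactly as originally stated.
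\end{abstract}

\begin{IEEEkeywords}
Convergence analysis, decentralized SGD, federated learning, potential function.
\end{IEEEkeywords}

\section{Introduction}

Much of the data used in machine learning is produced on edge devices. Federated learning \cite{mcmahan} trains a model on such data by letting the devices run SGD locally while a server averages their parameters. Decentralized SGD \cite{lian} removes the server, and each node averages only with its neighbors. Cooperative SGD (C-SGD) \cite{wang} saves communication by placing several local updates between two averagings. The DFL framework of Liu, Chen and Zhang \cite{liu} allows $\tau_1$ local updates and $\tau_2$ inter-node communications in each round. Their main theorem \cite[Proposition~1]{liu} quantifies how these two numbers and the topology affect convergence for non-convex objectives.

Proofs of such bounds usually have two stages. A descent inequality for the average model leaves the consensus error as a remainder, and this error is then estimated separately. In \cite{wang} and \cite{liu}, it is written as a sum over all past gradients and split into a noise part and a gradient part. The cross terms are bounded by trace inequalities, and the resulting multiple sums are rearranged. The proof in \cite{liu} uses seven lemmas. The work in \cite{li} treated general communication schedules through sums over pairs of steps, and the work in \cite{koloskova} treated changing topologies by unrolling a multi-step recursion. Both allow heterogeneous data, but they have larger constants and need smaller learning rates. Unrolling is also used in the recent analysis of overlapping local steps in \cite{zhou}.

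Another approach adds a consensus term to the objective and studies the resulting potential; see, e.g., \cite{cagnasso}. The closest work in method is that of Alghunaim \cite{alghunaim}, who used a time-varying quadratic norm to obtain a one-step analysis of gradient tracking for convex objectives. The idea of avoiding unrolling by a time-varying weight is therefore not ours. It comes from Lyapunov theory, and the condition we put on the weight is a scalar dissipation inequality of Riccati type \cite{willems}. We also borrow two standard devices from local SGD: following the variance of the local models step by step \cite{khaled}, and comparing an iterate with the start of its round \cite{scaffold}.

We add an explicit choice of weights for which the change of the consensus term cancels the error in the descent inequality at every step. The cancellation is precise enough to retain the constants and the learning rates of \cite{liu}. Our contributions are the following.
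\begin{itemize}
\item \textbf{One-Step Proof:} We derive the convergence of DFL by telescoping a single inequality. Its proof uses smoothness, the variance identity and the Cauchy--Schwarz inequality in $\mathbb{R}^2$. No product of mixing matrices or geometric series appears.
\item \textbf{Correct Step Count:} We show that the transient term in \cite[Proposition~1]{liu} is too small when $\tau_2>\tau_1$. We prove the theorem both for the average over local updates and, with only this term changed, for the average over all steps.
\item \textbf{Wider Range of Learning Rates:} The proof needs a weaker condition than those of \cite{liu} and \cite{wang}, and it also gives the C-SGD bound of \cite{wang}.
\end{itemize}

Section~\ref{sec:model} recalls the DFL algorithm. Section~\ref{sec:analysis} states and discusses the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the full proof, which relies on none of the cited results. The compressed variant C-DFL is the subject of a separate result in \cite{liu} and is not considered here.

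\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\mathbf{1}\in\mathbb{R}^N$ for the all-ones vector. For vectors $\bv^{(1)},\dots,\bv^{(N)}$ with mean $\bar\bv$, the variance \emph{across nodes} is
\[
\Var(\bv^{(i)})\triangleq\frac1N\sum_{i=1}^N\|\bv^{(i)}-\bar\bv\|^2 .
\]
Its square root is a seminorm, and for every $\bz$,
\begin{equation}\label{eq:var}
\frac1N\sum_{i=1}^N\|\bv^{(i)}-\bz\|^2=\Var(\bv^{(i)})+\|\bar\bv-\bz\|^2 .
\end{equation}
The symbol $\E_t$ denotes expectation conditioned on everything that happens before step $t$.

\section{System Model}\label{sec:model}

A network of $N$ nodes minimizes a loss $F:\mathbb{R}^d\to\mathbb{R}$. At step $t\ge1$, node $i$ holds the model $\bw_t^{(i)}$ and can draw a stochastic gradient $g(\bw_t^{(i)})$. These vectors are the columns of the $d\times N$ matrices $\bX_t$ and $\mathbf{G}_t$. The average model is $\bu_t\triangleq\bX_t\mathbf{1}/N$, and all nodes start at the same deterministic point $\bu_1$.

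Fix integers $\tau_1,\tau_2\ge1$ and put $\tau\triangleq\tau_1+\tau_2$. Round $k\ge1$ consists of the steps $(k-1)\tau+1,\dots,k\tau$. Its first $\tau_1$ steps form the set $[k]_1$, and the others form $[k]_2$. Given a learning rate $\eta>0$ and a mixing matrix $\bC$, DFL proceeds as follows.

\textbf{Local update:} $\bX_{t+1}=\bX_t-\eta\mathbf{G}_t$ if $t\in[k]_1$.

\textbf{Inter-node communication:} $\bX_{t+1}=\bX_t\bC$ if $t\in[k]_2$.

For a run of $T$ steps, $\cS\subseteq\{1,\dots,T\}$ denotes the set of local update steps.

\section{Convergence Analysis}\label{sec:analysis}

This section recalls the theorem of \cite{liu}, states it in corrected form, and shows that a correction is necessary.

\subsection{Preliminaries}

\begin{assumption}\label{ass}
The loss, the gradients and the network satisfy:\\
\textup{1)} $\nabla F$ is $L$-Lipschitz for some $L>0$\textup{;}\\
\textup{2)} $F\ge F_{\inf}$\textup{;}\\
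\textup{3)} conditionally on the past, the gradients $g(\bw_t^{(i)})$, $1\le i\le N$, are independent, with $\E_t\,g(\bw_t^{(i)})=\nabla F(\bw_t^{(i)})$ and $\E_t\|g(\bw_t^{(i)})-\nabla F(\bw_t^{(i)})\|^2\le\sigma^2$\textup{;}\\
\textup{4)} $\bC^\top=\bC$, $\bC\mathbf{1}=\mathbf{1}$, and the largest modulus $\zeta$ of an eigenvalue of $\bC$ on $\mathbf{1}^\perp$ is less than $1$.
\end{assumption}

These are the hypotheses used for \cite[Proposition~1]{liu}, where independence enters through Lemma~2 of that paper. We put
\[
\Delta\triangleq F(\bu_1)-F_{\inf},\qquad
q\triangleq\zeta^{\tau_2},\qquad
M\triangleq\frac{\tau_1}{1-q^2}.
\]
The learning rate condition of \cite{liu} is
\begin{equation}\label{eq:lr}
\eta L+\frac{\eta^2L^2\tau}{1-q}
\left(\frac{2\tau_1q^2}{1+q}+\frac{2\tau_1q}{1-q}+\tau-1\right)\le1,
\end{equation}
and its error floor is
\begin{equation}\label{eq:nu}
\nu\triangleq\frac{\eta L\sigma^2}{N}
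+\underbrace{2\eta^2L^2\sigma^2(M-1)}_{\text{local drift}} .
\end{equation}

\subsection{Counting the Steps}

As printed, \cite[Proposition~1]{liu} asserts that \eqref{eq:lr} implies
\begin{equation}\label{eq:printed}
\frac1T\sum_{t=1}^T\E\|\nabla F(\bu_t)\|^2\le\frac{2\Delta}{\eta T}+\nu
\ \xrightarrow{T\to\infty}\ \nu .
\end{equation}
Since $\bC\mathbf{1}=\mathbf{1}$, a communication step leaves $\bu_t$ unchanged, so only $|\cS|$ of the $T$ steps can reduce the loss. The proof in \cite{liu} handles the other steps by setting $\nabla F(\bw_t^{(i)})=\mathbf{0}$ there. It then applies the Lipschitz bound to $\nabla F(\bu_t)-\nabla F(\bw_t^{(i)})$, which is valid only for the true gradients. Proposition~\ref{pro:lower} below shows that \eqref{eq:printed} can fail. One may either omit the communication steps from the left side or enlarge the first term on the right side. We prove both versions.

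\subsection{Convergence Results}

\begin{proposition}[\textbf{Convergence of DFL}]\label{pro:main}
Let Assumption~\ref{ass} and \eqref{eq:lr} hold. Then, for every $T\ge1$,
\begin{equation}\label{eq:local}
\frac1{|\cS|}\sum_{t\in\cS}\E\|\nabla F(\bu_t)\|^2
\le\frac{2\Delta}{\eta|\cS|}+\nu
\end{equation}
and
\begin{equation}\label{eq:all}
\frac1T\sum_{t=1}^T\E\|\nabla F(\bu_t)\|^2
\le\frac{\tau}{\tau_1}\cdot\frac{2\Delta}{\eta T}+\nu
\ \xrightarrow{T\to\infty}\ \nu .
\end{equation}
\end{proposition}

\begin{proof}
We describe the idea here and give every step in Appendix~\ref{app}. Let $x_t^2=L^2\Var(\bw_t^{(i)})$ and $y_t^2=\Var(\nabla F(\bw_t^{(i)}))$, and consider the potential
\[
\Psi_t=\frac2\eta\,[F(\bu_t)-F_{\inf}]+\omega_tx_t^2 .
\]
Up to noise, a local update changes the first term by at most $-\|\nabla F(\bu_t)\|^2+x_t^2-y_t^2$. The usual appeal to Jensen's inequality discards $-y_t^2$, but we keep it. We choose the periodic weight $\omega_t$ so that, up to noise, the second term changes by at most $y_t^2-x_t^2$. The two errors cancel. Communication does not increase $\Psi_t$, so telescoping gives \eqref{eq:local}. The same inequality, with the gradient taken at the start of the round, accounts for the communication steps in \eqref{eq:all}.
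\end{proof}

Multiplying \eqref{eq:local} by $|\cS|/T\le1$ gives exactly \eqref{eq:printed} under the convention that gradients count as zero during communication. Without that convention, \eqref{eq:all} has the same left side and the same limit as \eqref{eq:printed}. Its multiplier $\tau/\tau_1$ cannot be improved by more than a factor of two.

\begin{proposition}[\textbf{Necessity of the Correction}]\label{pro:lower}
Fix $\tau_1,\tau_2$ and $\bC$. If \eqref{eq:all} holds with a constant $\theta$ in place of $\tau/\tau_1$ for all instances covered by Proposition~\ref{pro:main}, then $\theta\ge\tau/(2\tau_1)$. In particular, \eqref{eq:printed} is false whenever $\tau_2>\tau_1$.
\end{proposition}

\begin{proof}
Take $d=1$, $F(w)=1+w^2/2$, $L=F_{\inf}=u_1=1$ and exact gradients. Then $2\Delta=1$, every $\sigma>0$ is admissible, and all nodes agree at all times. Let $\eta$ satisfy \eqref{eq:lr} and put $\rho=(1-\eta)^{2\tau_1}\ge1-2\tau_1\eta$. Each step of round $k$ has $F'(u_t)^2\ge\rho^k$. Multiply the assumed bound by $\eta T$, let $\sigma\to0$, and then let $T\to\infty$. This gives
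\[
\theta\ge\eta\tau\sum_{k\ge1}\rho^k=\frac{\eta\tau\rho}{1-\rho}\ge\frac{\tau\rho}{2\tau_1}.
\]
Finally, $\rho\to1$ as $\eta\to0$.
\end{proof}

For a numerical instance, take $\tau_1=1$, $\tau_2=3$, $\zeta=0$, $\eta=1/4$ and $T=8$. Then \eqref{eq:lr} holds, and \eqref{eq:printed} reads $1075/2048\le1/2+\sigma^2/(4N)$, which fails for small $\sigma$. The loss is strongly convex and its gradients are bounded along the run, so neither property restores \eqref{eq:printed}. We do not determine for which pairs $\tau_2\le\tau_1$ the multiplier can be dropped.

\begin{remark}[\textbf{Range of $\eta$}]\label{rem:range}
The proof of \eqref{eq:local} uses only $\eta L\le1$ and
\begin{equation}\label{eq:weak}
\eta^2L^2M\,(4q^2M+\tau_1-1)\le1 .
\end{equation}
This condition relaxes as $\tau_2$ grows, whereas \eqref{eq:lr} forces $\eta\le1/(L\tau)$. Hence the synchronous limit $\tau_1=1$, $\tau_2\to\infty$, in which the local drift vanishes, can be taken in \eqref{eq:local} at any fixed $\eta<1/L$.
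\end{remark}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} and \eqref{eq:weak} hold, let $\eta L\le1$, and let $\tau$ divide $T$. Then \eqref{eq:local} holds with the local drift in \eqref{eq:nu} replaced by
\[
\eta^2L^2\sigma^2\left(\frac{1+q^2}{1-q^2}\,\tau_1-1\right).
\]
\end{corollary}

\begin{proof}
In the proof of Lemma~\ref{lem:step}, bound the weight of the noise by $c_j\le 2q^2M+2j$ instead of $2(M-1)$. The mean of these bounds over $0\le j<\tau_1$ is $2q^2M+\tau_1-1$, which is the expression in parentheses.
\end{proof}

For $\tau_2=1$, this is the bound of \cite[Theorem~1]{wang} without auxiliary variables. The condition required there, $\eta L+5\eta^2L^2\tau_1^2/(1-q)^2\le1$, implies ours. That condition does not follow from \eqref{eq:lr}, as the case $q=0$, $\eta L=1/\tau$, $\tau_1\ge\tau_2$ shows. Thus \eqref{eq:local} cannot be obtained by applying that theorem to $\bC^{\tau_2}$.

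\section{Conclusion}\label{sec:conclusion}

We have proved the non-convex convergence bound of DFL from a one-step inequality. A periodic weight makes the consensus term cancel the error in the descent inequality, so the consensus error never has to be bounded on its own. We have also shown that the transient term of the original statement must account for the steps spent on communication. The error floor, and hence its dependence on $\tau_1$, $\tau_2$ and $\zeta$, stands as given in \cite{liu}.

\appendices
\section{Proof of Proposition~\ref{pro:main}}\label{app}

\subsection{Preliminaries of Proof}

Put $a\triangleq\eta L$ and $c\triangleq2q^2M$, so that $c+2\tau_1=2M$. We use \eqref{eq:lr} only through
\begin{equation}\label{eq:two}
a\tau\le1,\qquad a^2M(2c+\tau_1-1)\le1 .
\end{equation}
The first inequality holds because \eqref{eq:lr} gives $a+a^2\tau(\tau-1)\le1$. The second, which is \eqref{eq:weak}, holds because $M\le\tau/(1-q)$ and $2c\le2\tau_1q/(1-q)$.

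Define $x_t,y_t\ge0$ and $\bh_t$ by
\begin{gather*}
x_t^2\triangleq L^2\Var(\bw_t^{(i)}),\qquad
y_t^2\triangleq\Var(\nabla F(\bw_t^{(i)})),\\
\bh_t\triangleq\frac1N\sum_{i=1}^N\nabla F(\bw_t^{(i)}).
\end{gather*}
At a local update, let $\be_t$ be the mean of the noise vectors $\be_t^{(i)}\triangleq g(\bw_t^{(i)})-\nabla F(\bw_t^{(i)})$, so that $\bu_{t+1}=\bu_t-\eta(\bh_t+\be_t)$. Independence gives $\E_t\|\be_t\|^2=N^{-2}\sum_i\E_t\|\be_t^{(i)}\|^2$. Together with \eqref{eq:var}, this yields
\begin{equation}\label{eq:noise}
\E_t\|\be_t\|^2\le\frac{\sigma^2}{N},\qquad
\E_t\Var(\be_t^{(i)})\le\Big(1-\frac1N\Big)\sigma^2 .
\end{equation}
Since $\nabla F$ is Lipschitz, the iterates have finite second moments, and all expectations below are finite.

\subsection{The Supporting Lemmas}

\begin{lemma}[\textbf{Weights}]\label{lem:weights}
There are numbers $c_0,\dots,c_{\tau_1}$ with $c_0=c$ and $0\le c_j\le c+2j$ such that, for $0\le j<\tau_1$ and all real $x,y$,
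\begin{equation}\label{eq:weights}
c_j(x+ay)^2\le c_{j+1}x^2+y^2-x^2 .
\end{equation}
\end{lemma}

\begin{proof}
Set
\[
p_j\triangleq1-a^2\sum_{i=0}^{j-1}(c+i),\qquad c_j\triangleq\frac{c+j}{p_j}.
\]
The sum equals $j(2c+j-1)/2$, so \eqref{eq:two} gives $1\ge p_j\ge1-j/(2M)>0$. As $c+2j\le2M$, we get $(c+2j)p_j\ge c+j$, that is, $c_j\le c+2j$. Since $p_j=p_{j+1}+a^2(c+j)$, the Cauchy--Schwarz inequality gives
\[
(c+j)(x+ay)^2\le p_j\Big(\frac{c+j}{p_{j+1}}\,x^2+y^2\Big).
\]
Divide by $p_j$ and use $(c+j)/p_{j+1}=c_{j+1}-1/p_{j+1}\le c_{j+1}-1$.
\end{proof}

On the $\tau$ steps of each round, let $\omega_t$ take in order the values
\[
\underbrace{c_{\tau_1},\ \dots,\ c_2,\ c_1}_{\text{local updates}},\quad
\underbrace{2M\zeta^{2\tau_2},\ \dots,\ 2M\zeta^4,\ 2M\zeta^2}_{\text{communications}} .
\]
Note that $2M\zeta^{2\tau_2}=c_0$. The potential is
\[
\Psi_t\triangleq\frac2\eta\,[F(\bu_t)-F_{\inf}]+\omega_tx_t^2\ \ge0,
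\qquad \Psi_1=\frac{2\Delta}{\eta}.
\]

\begin{lemma}[\textbf{One Step}]\label{lem:step}
At a communication step, $\Psi_{t+1}\le\Psi_t$. At a local update, let $\bz$ be any point determined by the past, and put $r_t\triangleq L\|\bu_t-\bz\|$. Then
\begin{align}
\E_t\Psi_{t+1}\le{}&\Psi_t-\|\nabla F(\bz)\|^2-(1-a)\|\bh_t\|^2\notag\\
&+r_t^2+2r_t\|\bh_t\|+\nu_0,\label{eq:step}
\end{align}
where $\nu_0\triangleq\nu-2a^2(M-1)\sigma^2/N\le\nu$.
\end{lemma}

\begin{proof}
A communication step fixes $\bu_t$ and gives $x_{t+1}\le\zeta x_t$, by condition~4 of Assumption~\ref{ass}. Also $\zeta^2\omega_{t+1}\le\omega_t$, where at the end of a round we use $c_{\tau_1}\le2M$. This proves the first claim.

At a local update the noise has conditional mean zero. Smoothness and \eqref{eq:noise} give
\[
\frac2\eta\,\E_t[F(\bu_{t+1})-F(\bu_t)]
\le-2\langle\nabla F(\bu_t),\bh_t\rangle+a\|\bh_t\|^2+\frac{a\sigma^2}{N},
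\]
while the triangle inequality and \eqref{eq:noise} give
\[
\E_t\,x_{t+1}^2\le(x_t+ay_t)^2+a^2\Big(1-\frac1N\Big)\sigma^2 .
\]
Here $\omega_t=c_{j+1}$ and $\omega_{t+1}=c_j\le2(M-1)$ for some $0\le j<\tau_1$. Add $c_j$ times the second inequality to the first and apply \eqref{eq:weights}:
\begin{align}
\E_t\Psi_{t+1}\le{}&\Psi_t-2\langle\nabla F(\bu_t),\bh_t\rangle+a\|\bh_t\|^2\notag\\
&+y_t^2-x_t^2+\nu_0 .\label{eq:mid}
\end{align}
Next, average $\|\nabla F(\bw_t^{(i)})-\nabla F(\bz)\|^2\le L^2\|\bw_t^{(i)}-\bz\|^2$ over $i$ and apply \eqref{eq:var} to both sides:
\[
y_t^2+\|\bh_t-\nabla F(\bz)\|^2\le x_t^2+r_t^2 .
\]
Insert this bound on $y_t^2-x_t^2$ in \eqref{eq:mid} and expand the square. The inner products combine into $2\langle\nabla F(\bz)-\nabla F(\bu_t),\bh_t\rangle\le2r_t\|\bh_t\|$, which gives \eqref{eq:step}.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:main}}

\textbf{The bound \eqref{eq:local}:} Take $\bz=\bu_t$ in Lemma~\ref{lem:step}, so that $r_t=0$, and sum over $t\le T$. With $H\triangleq\sum_{t\in\cS}\E\|\bh_t\|^2$, we get
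\begin{equation}\label{eq:A}
\sum_{t\in\cS}\E\|\nabla F(\bu_t)\|^2+\E\Psi_{T+1}
\le\frac{2\Delta}{\eta}+|\cS|\nu-(1-a)H .
\end{equation}
Since $\Psi_{T+1}\ge0$ and $a\le1$, this proves \eqref{eq:local}.

\textbf{The bound \eqref{eq:all}:} It remains to account for the communication steps. Those of round $k$ all have $\bu_t=\bz_k$, where $\bz_k\triangleq\bu_{k\tau+1}$.

Fix $1\le k\le K\triangleq\lfloor T/\tau\rfloor$ and take $\bz=\bz_{k-1}$ throughout round $k$. Put $H_k\triangleq\sum_{t\in[k]_1}\E\|\bh_t\|^2$. After $j$ local updates of this round, $\bu_t-\bz$ is a sum of $j$ terms $-\eta(\bh_s+\be_s)$. The $\be_s$ are martingale differences, so $\E r_t^2\le2a^2j(H_k+\sigma^2/N)$. Hence
\[
\sum_{t\in[k]_1}\E r_t^2\le a^2\tau_1(\tau_1-1)\Big(H_k+\frac{\sigma^2}{N}\Big).
\]
Sum Lemma~\ref{lem:step} over the round, using $2r_t\|\bh_t\|\le r_t^2+\|\bh_t\|^2$ and $\tau_1\le M$. With $\gamma\triangleq a+2a^2\tau_1(\tau_1-1)$, the result is
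\begin{align}
\tau_1\E\|\nabla F(\bz_{k-1})\|^2\le{}&\E\Psi_{(k-1)\tau+1}-\E\Psi_{k\tau+1}\notag\\
&+\tau_1\nu+\gamma H_k .\label{eq:round}
\end{align}
By smoothness, a gradient step of size $1/L$ lowers $F$ by at least $\|\nabla F\|^2/(2L)$. Thus $\|\nabla F\|^2\le2L(F-F_{\inf})$, and $a\tau\le1$ gives
\begin{equation}\label{eq:end}
\tau\|\nabla F(\bu_t)\|^2\le\Psi_t\quad\text{for all }t.
\end{equation}
Summing \eqref{eq:round} over $k$ and using \eqref{eq:end} at $t=K\tau+1$, we obtain
\begin{equation}\label{eq:B}
\tau_1\sum_{k=0}^{K}\E\|\nabla F(\bz_k)\|^2\le\frac{2\Delta}{\eta}+K\tau_1\nu+\gamma H .
\end{equation}

Add $\tau_2/\tau_1$ times \eqref{eq:B} to \eqref{eq:A}. The left side then covers all local updates and all communication steps of complete rounds. Any communication steps of an unfinished round have $\bu_t=\bu_{T+1}$, so $\E\Psi_{T+1}$ covers them by \eqref{eq:end}. Since $|\cS|+K\tau_2\le T$,
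\[
\sum_{t=1}^T\E\|\nabla F(\bu_t)\|^2
\le\frac{\tau}{\tau_1}\frac{2\Delta}{\eta}+T\nu
+\Big(a+\frac{\tau_2\gamma}{\tau_1}-1\Big)H .
\]
The last term is not positive, because $a\tau\le1$ and $2\tau_1\tau_2\le\tau^2$ give
\[
a+\frac{\tau_2\gamma}{\tau_1}
=\frac{a\tau+2a^2\tau_1\tau_2(\tau_1-1)}{\tau_1}\le1 .
\]
Dividing by $T$ proves \eqref{eq:all}. \hfill$\square$

\end{document}
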